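# How the Nucleolus of a Shortest Path Game Depends on the Reward

Claude

*Autonomous unpublished manuscript*

**Abstract** In a shortest path game the players are the $m$ arcs of a directed network, and a coalition that connects $s$ to $t$ can earn a reward $r$ minus the cost of its cheapest path. We ask whether the nucleolus can pay an arc less when the reward goes up. This is impossible, for all non-negative costs, exactly when the arcs lying on $st$-paths form a series-parallel composition of networks that each have a source-sink cut of one arc. On these networks the nucleolus has $O(m^4)$ linear pieces as a function of $r$. In contrast, every continuous piecewise linear function on $[0,1]$ with rational slopes in $(-1,1)$ is, after a translation of both axes, part of the payoff curve of an arc in some network. There are planar networks in which a payoff changes direction $2^{\Omega(m)}$ times. Deciding whether some reward in a given interval pays an arc more than a given amount is NP-complete, and for a single reward it is P-complete. Both results hold for acyclic networks with unit costs and non-empty core.

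**Keywords** Cooperative games · Shortest path games · Nucleolus · Monotonicity

## 1 Introduction

Shortest path games, due to Fragnelli, García-Jurado and Méndez-Naya [10], model the owners of the arcs of a network who share a reward $r$ for connecting two nodes $s$ and $t$. Baïou and Barahona [4] studied how to compute the nucleolus when each player owns one arc. They also let $r$ vary, and found a threshold above which the core is empty. Here we follow the nucleolus itself as $r$ varies. If the owners have agreed to share according to the nucleolus, do they all want a larger reward?

They may not. Consider the Wheatstone network, with arcs $(s,u),(u,w),(w,t)$ of cost zero and arcs $(s,w),(u,t)$ of cost one. The arc $(u,w)$ receives $\frac13\max\{0,\min\{r,2-r\}\}$, so its owner prefers $r=1$ to every larger reward. However, if one more arc is placed in series with this network, then all payoffs become non-decreasing, whatever the costs.

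Our first contribution is a characterization of the networks in which all payoffs are non-decreasing in $r$ for all non-negative costs (Theorem 10). Apart from arcs lying on no $st$-path, they are the series-parallel compositions of networks that have a *bridge*, that is, an arc common to all source-sink paths. They can be recognized in polynomial time, and their nucleolus has $O(m^4)$ linear pieces, where $m$ is the number of arcs.

Our second contribution is to show how irregular the payoffs can be in other networks. A payoff is always continuous and piecewise linear, with rational slopes in $[-1,1]$. Conversely, every such function on $[0,1]$ with slopes in $(-1,1)$ appears in a payoff curve, up to a translation (Theorem 12). A planar network with $9d+1$ arcs can have a payoff with $2^d$ pieces that alternately increase and decrease (Theorem 13). Finding exactly the best reward for an arc within a given interval is NP-hard, and comparing a payoff with a threshold at a fixed reward is P-complete, even with unit costs (Theorem 15).

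Earlier algorithms deal with a fixed reward. See [2] for the least core, [9] for the nucleolus with zero costs, [4] for general costs, and [18, 15] for flow games. For general games, the nucleolus is piecewise linear in the value function [14]. A payoff may decrease when only the value of the grand coalition increases [16], even in convex games [12]. A different monotonicity property does hold in bargaining networks [3]. These results do not settle our question, in which the values of all profitable coalitions increase together, and we know of no earlier treatment of it.

The closest analogues concern selfish routing. There the series-parallel networks are the ones that exclude Braess's paradox [17, 5], and their equilibrium loads are monotone in the demand, see [6]. The role of the Wheatstone network goes back to Duffin [8]. Our class is strictly larger than the series-parallel class, and it is not closed under taking subnetworks. Nested networks give exponentially many breakpoints for parametric flows [22, 13], and lead to hardness results in [7]. We borrow the idea of nesting from this work, and the iterated tent map from lower bounds for neural networks [21].

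Section 2 fixes the notation. Section 3 describes the nucleolus by node potentials. The monotone networks are characterized in Section 4. Section 5 constructs payoff curves in general networks, and Section 6 derives the hardness results.

## 2 Preliminaries

A *network* is a loopless directed graph $G=(V,A)$, possibly with parallel arcs, that has a source $s$, a sink $t\neq s$, and at least one $st$-path. The source and the sink are the *terminals*, and the other nodes are *inner*. We set $m=|A|$. A walk may repeat nodes and a path may not. We identify a path $P$ with its arc set, and $P_{uw}$ is its sub-path from $u$ to $w$. An arc is *useless* if it lies on no $st$-path. We write $x(S)=\sum_{a\in S}x(a)$, and $V(S)$ for the set of ends of the arcs in $S$. Piecewise linear functions are continuous and have finitely many pieces.

The *series composition* of two disjoint networks identifies the sink of the first with the source of the second. Their *parallel composition* identifies the two sources and also the two sinks.

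### 2.1 The leximin order

For vectors of equal length, write $y\succeq y'$ if $y$ is lexicographically at least $y'$ after both are sorted in non-decreasing order. The words *better* and *best* refer to this order. The *truncation* $y\wedge\mu$ has entries $\min\{y_i,\mu\}$. We use four elementary facts.

- **(L1)** Appending the same entries to two vectors does not change their comparison. Hence $y\succeq y'$ and $z\succeq z'$ imply $(y,z)\succeq(y',z')$, strictly if one of the two is strict.
- **(L2)** If $y\succeq y'$, then $y\wedge\mu\succeq y'\wedge\mu$.
- **(L3)** If $y'_i<y_i$, and $y_i\le y_j$ for all $j$ with $y'_j\ne y_j$, then $y\succ y'$.
- **(L4)** If the entries are concave piecewise linear functions, bounded above on a non-empty polyhedron, then a best point exists. For explicitly given rational affine functions and constraints, it can be found in polynomial time.

For (L3), delete the equal coordinates and compare the minima. For (L4), maximize successively the sum of the $j$ smallest entries, for $j=1,2,\dots$. This is a lexicographic linear program.

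### 2.2 Shortest path games

Let $c:A\to\mathbb R_+$ be a cost function. Denote by $\lambda(S)$ the minimum cost of an $st$-path in $S\subseteq A$, or $\infty$ if there is none, and let $\lambda=\lambda(A)$. The game with reward $r\geq0$ is
$$\mathbf v(S)=\max\{0,\ r-\lambda(S)\}.$$
An *allocation* is a vector $x\in\mathbb R^A$ with $x(A)=\mathbf v(A)$. The *excess* of $S$ is $e(x,S)=x(S)-\mathbf v(S)$, and the *core* consists of the allocations with no negative excess. The *nucleolus* $\nu(r)$ is the unique allocation with the best vector of excesses, cf. [20]. The *payoff curve* of an arc $a$ is $r\mapsto\nu_a(r)$.

The nucleolus is non-negative. This is clear if the core is non-empty, and otherwise it follows from [4, Lemma 5]. In particular $\nu(r)=0$ for $r\le\lambda$. As in [4], we do not impose individual rationality, so $\nu$ is also called the prenucleolus. By non-negativity the two notions agree if no arc goes from $s$ to $t$.

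### 2.3 Network flows

Let $f(k)$ be the minimum total cost of $k$ arc-disjoint $st$-paths, for those $k\geq 0$ for which such paths exist. This is the cost of a minimum cost flow of value $k$, so $f$ is convex. Flow duality gives, see [4, Subsection 6.1],
$$g(L):=\min\{x(A)\mid x\ge0,\ x(P)+c(P)\ge L\text{ for all $st$-paths }P\}=\max_k\{kL-f(k)\}.\tag{1}$$
On $[\lambda,\infty)$ the function $g$ is strictly increasing, with $g(\lambda)=0$ and $g(L)\ge L-\lambda$. So for $r\ge\lambda$ there is a unique $L=L(r)\in[\lambda,r]$ with $g(L)=r-\lambda$.

For $k\ge1$, let $R_k$ be the set of rewards $r\geq\lambda$ for which $k$ attains the maximum in (1) at $L(r)$. These are at most $m$ closed intervals, and they cover $[\lambda,\infty)$. On $R_k$ the function $L(r)$ is affine with slope $1/k$, and on $R_1$ we have $L(r)=r$.

## 3 The nucleolus and balanced potentials

We use the potentials and jumps of [18, 4], together with the cut condition of Schneider and Schneider [19]. We include proofs because we need a single description that is valid whether or not the core is empty.

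### 3.1 A change of variables

Fix $k$ and $r\in R_k$, and let $L=L(r)$. Fix arc-disjoint $st$-paths $P^1,\dots,P^k$ of total cost $f(k)$, and let $F$ be their union. A *jump* is a path between two nodes of $V(F)$ that has no arc in $F$ and no other node in $V(F)$. A jump from $u$ to $w$ is *backward* if $w$ precedes $u$ on some $P^i$. A *link* is an arc of $F$ or a jump that is not backward.

Given $p:V(F)\to\mathbb R$, define the *slack* of an arc $a=(u,w)\in F$, and of a jump $J$ from $u$ to $w$, by
$$\sigma(a)=p(w)-p(u)-c(a),\qquad \sigma(J)=c(J)+p(u)-p(w).$$
The potential $p$ is *feasible* if $p(s)=0$, $p(t)=L$, and all links have non-negative slack. Let $x_p(a)=\sigma(a)$ for $a\in F$, and $x_p(a)=0$ otherwise. A backward jump satisfies
$$\sigma(J)=c(J)+c(P^i_{wu})+x_p(P^i_{wu}).\tag{2}$$
Every $st$-path $P$ splits into arcs of $F$ and jumps, so for feasible $p$,
$$x_p(P)+c(P)=L+\sum_{J\text{ jump of }P}\sigma(J).\tag{3}$$

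**Lemma 1** *The map $p\mapsto x_p$ is a bijection from the feasible potentials to the optimal solutions of the minimization in (1). One of these solutions is $\nu(r)$.*

*Proof* If $p$ is feasible, then $x_p$ is feasible in (1) by (2) and (3), and $x_p(A)=kL-f(k)$. Conversely, let $x$ be optimal. Equality holds in $x(A)\ge\sum_i x(P^i)\ge kL-f(k)$. Thus $x$ vanishes outside $F$, and each $P^i$ is a shortest path, of length $L$, for the lengths $x+c$. The distances from $s$ give a feasible $p$ with $x_p=x$. Clearly $x_p$ determines $p$.

An optimal $x$ is an allocation whose excesses are all at least $L-r$. So the excesses of $\nu=\nu(r)$ are also at least $L-r$, which gives $\nu(P)+c(P)\ge L$ for all $st$-paths $P$. Since $\nu\ge0$ and $\nu(A)=g(L)$, it is optimal. □

In particular a useless arc receives zero. Deleting it does not change the other payoffs, because on allocations that give it zero, its only effect is to repeat every excess twice.

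For a non-empty set $U\subseteq V(F)\setminus\{s,t\}$, let $\mathrm{Up}(U)$ and $\mathrm{Down}(U)$ be the sets of links whose slack increases, respectively decreases, when $p$ is raised by a constant on $U$. Both sets contain arcs of $F$. A feasible potential is *balanced* if for every such $U$,
$$\min\{\sigma(e)\mid e\in \mathrm{Up}(U)\}=\min\{\sigma(e)\mid e\in \mathrm{Down}(U)\}.\tag{4}$$

**Lemma 2** *For a feasible potential $p$ the following are equivalent: (a) its vector of link slacks is best among the feasible potentials; (b) it is balanced; (c) $x_p=\nu(r)$.*

*Proof* Some potential satisfies (a), and exactly one satisfies (c). So it suffices to prove (a) ⇒ (b) ⇒ (c). If (4) fails, a small shift of $p$ on $U$ preserves feasibility and increases the minimum of the slacks that change. By (L1), this proves (a) ⇒ (b).

Let $p$ be balanced, and let $p'\neq p$ be feasible, with slacks $\sigma'$. Put $x=x_p$, $x'=x_{p'}$ and $\Delta=p'-p$. Among the links with $\sigma'\ne\sigma$, take one with the smallest slack $\sigma$, and call this value $\mu$. Its ends are separated by a set $U$ of the form $\{\Delta\ge\theta\}$ with $\theta>0$, or $\{\Delta\le\theta\}$ with $\theta<0$. All links with exactly one end in $U$ change their slack, so both sides of (4) equal $\mu$. Either all links of $\mathrm{Down}(U)$ or all links of $\mathrm{Up}(U)$ lose slack. Hence some link $e^*$ has
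$$\sigma'(e^*)<\sigma(e^*)=\mu .$$
By (2), a backward jump whose slack changes also has $\sigma\geq\mu$.

First we show that $x'(S)\ne x(S)$ implies $e(x,S)\ge L-r+\mu$. If $\mathbf v(S)=0$, then $e(x,S)=x(S)\ge\mu\geq L-r+\mu$. Otherwise let $P$ be a cheapest $st$-path in $S$. By (3),
$$e(x,S)=L-r+\sum_{J\text{ jump of }P}\sigma(J)+\sum_{a\in S\setminus P}x(a).$$
The terms of the two sums are non-negative. One of them changes when we pass to $p'$, and that term is at least $\mu$.

Next we give a coalition $S$ with $x'(S)<x(S)$ and $e(x,S)\le L-r+\mu$.

- If $e^*$ is an arc $a\in F$ and $k=1$, then $L=r$, and we take $S=\{a\}$.
- If $e^*$ is an arc $a\in F$ and $k\ge2$, we take $S=P^j\cup\{a\}$, where $a\notin P^j$.
- If $e^*$ is a jump $J$ from $u\in V(P^i)$ to $w\in V(P^j)$, we take $S=P^i_{su}\cup J\cup P^j_{wt}$. These three sets are disjoint because $J$ is not backward. Thus $x(S)+c(S)=L+\sigma(J)$, and likewise for $x'$. Also $\mathbf v(S)\ge r-c(S)$, since $S$ contains an $st$-path.

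By (L3), $x$ has a strictly better vector of excesses than $x'$. Lemma 1 now gives (c). □

**Remark 3** When the core is empty, Lemma 2 differs from the procedure in [4, Subsection 6.3]. While the excess level is negative, that procedure only requires $x(a)\ge0$ on the arcs, so it leaves out the coalitions $P^j\cup\{a\}$. For instance, take two paths $s,u,t$ and $s,w,t$ of cost zero, a second arc $(s,u)$ of cost one, and $r=4$. The nucleolus pays $1/2$ to the arc $(s,u)$ of cost zero, while the procedure as written pays it $0$. We do not use that subsection.

### 3.2 Payoff curves

**Lemma 4** *Every payoff curve is piecewise linear, with rational slopes in $[-1,1]$. For rational costs the breakpoints have polynomial encoding length, and $\nu(r)$ can be computed in polynomial time for rational $r$.*

*Proof* Fix $k$ and $F$. Among the jumps with the same first and last nodes, keep only a cheapest one. This affects neither feasibility, nor (4), nor the proof of (a) ⇒ (b). Polynomially many links remain, so (L4) gives the algorithm.

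Given $r\in R_k$, list all inequalities $\sigma(e)\le\sigma(e')$ that hold at its balanced potential. Consider the pairs $(r',p')$ where $r'\in R_k$, and $p'$ is feasible for $r'$ and satisfies the listed inequalities. They form a polyhedron, and each such $p'$ is balanced. By uniqueness, this polyhedron is the graph of an affine function on a closed interval. There are finitely many such polyhedra. Their constraint matrices are rational, and for rational costs their descriptions have polynomial size. This proves everything except the bound on the slopes.

Let $p,p'$ be balanced for $r<r'$ in $R_k$, and let $\Delta=p'-p$. Suppose that the set $U$ of maximizers of $\Delta$ contains neither terminal. Then all slacks in $\mathrm{Up}(U)$ increase and all slacks in $\mathrm{Down}(U)$ decrease, so (4) cannot hold for both potentials. The same reasoning applies to the minimizers. Hence $0\le\Delta\le(r'-r)/k$, and $|\nu_a(r')-\nu_a(r)|\le r'-r$ for every arc $a$. □

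## 4 Networks with a monotone nucleolus

Consider the smallest class of networks that contains all networks with a bridge, and is closed under series composition, parallel composition, and the addition of useless arcs and isolated nodes. We call its members *bridge-decomposable*. The series-parallel networks are the special case in which we compose single arcs.

### 4.1 Obstructions

An *obstruction* in $G$ is a subnetwork $H$, with the same terminals, such that:

- $H$ has two arc-disjoint $st$-paths, and
- some arc lies on an $st$-path of $H$, but in no pair of arc-disjoint $st$-paths of $H$.

**Lemma 5** *Every network is bridge-decomposable or has an obstruction. One can determine in polynomial time an alternative that holds.*

*Proof* We use induction on $m$. Call an $st$-walk *proper* if it meets the terminals only at its ends. Delete the arcs and nodes that lie on no proper walk. These are found by graph search, and the deleted arcs are useless. If there is a bridge we are done, so assume that there are two arc-disjoint $st$-paths.

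*Case 1: an inner node $w$ lies on all $st$-paths.* Let $V_1$ be the set of nodes reachable from $s$ in $G-w$, and $V_2$ the set of nodes that can reach $t$ in $G-w$. These sets are disjoint. Up to useless arcs and isolated nodes, $G$ is the series composition of the networks induced by $V_1\cup\{w\}$ and $V_2\cup\{w\}$. If both are bridge-decomposable, so is $G$. Otherwise one has an obstruction. Its series composition with the other network, which has two arc-disjoint paths, is an obstruction in $G$.

*Case 2: some arc goes from $s$ to $t$, or $G-\{s,t\}$ is not weakly connected.* Then $G$ is the parallel composition of two smaller networks. An obstruction in either one is an obstruction in $G$, so induction applies.

*Case 3: neither of the above.* Say that two proper walks *touch* if they share an inner node. Since $G-\{s,t\}$ is weakly connected and all its arcs lie on proper walks, any two proper walks are joined by a sequence of touching walks. By Menger's theorem, some two do not touch. A shortest sequence between them contains proper walks $P,W,Q$ such that $W$ touches $P$ and $Q$, but $P$ does not touch $Q$.

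After possibly exchanging $P$ and $Q$, the walk $W$ leads from an inner node of $P$ to an inner node of $Q$. So $G-\{s,t\}$ has a walk from the second node of $P$ to the next-to-last node of $Q$. These two nodes survive when we shorten $P$ and $Q$ to paths. After doing so, there is a path $J$ from an inner node $u$ of $P$ to an inner node $w$ of $Q$, otherwise disjoint from both. The only $st$-paths in $P\cup Q\cup J$ are $P$, $Q$ and $P_{su}\cup J\cup Q_{wt}$. The last one shares an arc with each of the others, so this subnetwork is an obstruction.

The algorithm applies Cases 1 and 2 recursively, and reports whether it ever reaches Case 3. □

**Lemma 6** *If $G$ has an obstruction, then for some costs there is a payoff curve that is not non-decreasing.*

*Proof* Let $H$ be the obstruction, $a$ the arc in its definition, and $P$ an $st$-path of $H$ through $a$. Give cost $0$ to the arcs of $P$, cost $1$ to the other arcs of $H$, and cost $m+1$ to the remaining arcs.

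For $r=1/2$, a coalition has value $1/2$ if it contains $P$, and $0$ otherwise. Thus $\nu_a(1/2)=1/(2|P|)>0$.

Now let $r=f(2)$, so that $1\le r\le m$. Since $f$ is convex and $f(1)=0$, we have $g(r)=r$ and $r\in R_2$. A cheapest pair of arc-disjoint $st$-paths lies in $H$, so it avoids $a$. Lemma 1 gives $\nu_a(r)=0$. □

### 4.2 The nucleolus of a bridge-decomposable network

Deleting useless arcs commutes with both compositions and preserves bridges. So assume that $G$ has no useless arcs or isolated nodes, and is given by a binary tree of compositions whose leaves have bridges. We call the networks in this tree *parts*. Fix the costs, an index $k$ with $R_k\neq\emptyset$, and $F$ as in Section 3.

A part is *used* if it contains an arc of $F$. An $st$-path that contains an arc of a part crosses that part from its source to its sink. Therefore both children of a used series part are used, and a used leaf is crossed by exactly one $P^i$.

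We prune the tree so that the maximal unused parts become leaves. Their parents are used parallel parts, so all terminals of all remaining parts are in $V(F)$. Hence every link lies within one leaf. The links of a used leaf are the arcs of the path that crosses it, and the jumps in the leaf that go forward along this path. The links of an unused leaf are its source-sink paths. None of these jumps is backward, since replacing each leaf by an arc gives an acyclic graph.

A *state* of a part $N$ is a function on the nodes of $N$ in $V(F)$, taken up to an additive constant, for which all links in $N$ have non-negative slack. Its *tension* is its value at the sink minus its value at the source. For $\mu\ge0$, a state is *$\mu$-optimal* if its slack vector truncated at $\mu$ is best among all states of $N$, of any tension.

Let $I_N(\mu)$ be the set of tensions of the $\mu$-optimal states. It is non-empty by (L4), and by (L2) it can only shrink as $\mu$ grows. The set $I_N(0)$ contains the tension of every state. We first compute these sets for a used leaf, by a filling procedure in the spirit of the one for veto-rich games in [1].

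**Lemma 7** *Let $N$ be a used leaf, crossed by the path $Q$. There are numbers $\kappa_a\in[0,\infty]$, $a\in Q$, at least one of them infinite, such that with $x^\mu(a)=\min\{\mu,\kappa_a\}$,*
$$I_N(\mu)=[\,c(Q)+x^\mu(Q),\ \infty).$$
*The only $\mu$-optimal state whose tension is the left end has arc slacks $x^\mu$.*

*Proof* Describe a state by its slacks $x$ on $Q$. For a forward jump $J$, let $Q_J$ be the sub-path of $Q$ between its ends. In every state,
$$\sigma(J)+x(Q_J)=c(J)-c(Q_J).\tag{5}$$
The right side is non-negative because states exist.

Start with $x=0$, and let $\mu$ grow from $0$, keeping $x(a)=\mu$ on the arcs that are not frozen. When a jump $J$ reaches $\sigma(J)=\mu$, freeze $J$ and all arcs of $Q_J$ that are not yet frozen. Let $\kappa_a$ be the time at which $a$ is frozen. A bridge belongs to no $Q_J$, so it is never frozen. In the state $x^\mu$, a link frozen at time $\beta\leq\mu$ has slack $\beta$, and every other link has slack at least $\mu$.

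Let $x'$ be a state whose truncated slack differs from that of $x^\mu$ on some link. Among these links choose $e$ with the smallest truncated slack in $x^\mu$, say $\beta$. If $e$ has a smaller truncated slack in $x'$, then $x'$ is strictly worse after truncation, by (L3). Otherwise $\beta<\mu$, and $e$ was frozen at time $\beta$ by a jump $J$, where possibly $e=J$. In $x^\mu$, all slacks on the left side of (5) are at most $\beta$. That of $e$ increases in $x'$, so another one decreases. By the choice of $e$ this other slack equals $\beta$, and (L3) applies again.

Hence the $\mu$-optimal states are exactly those with the same truncated slacks as $x^\mu$. They satisfy $x'\ge x^\mu$, and they include all states obtained from $x^\mu$ by increasing the slack of a bridge. □

**Lemma 8** *For every part $N$, the set $I_N(\mu)$ is a closed interval. Each of its ends, $\mathrm{lo}_N(\mu)$ and $\mathrm{hi}_N(\mu)$, is either identically infinite or piecewise linear with $O(m^2)$ pieces. If $N$ is used, then $\mathrm{lo}_N$ is finite, and as $\mu\to\infty$ either $\mathrm{lo}_N(\mu)\to\infty$ or $I_N(\mu)$ is eventually a single point.*

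*Proof* We proceed from the leaves up. Used leaves are covered by Lemma 7. An unused leaf whose cheapest source-sink path costs $\lambda_N$ has $I_N(\mu)=(-\infty,\lambda_N-\mu]$.

Let $N$ have children $N_1,N_2$. If they are in series, the states of $N$ are all pairs of states of the children. By (L1),
$$I_N(\mu)=I_{N_1}(\mu)+I_{N_2}(\mu).$$
If they are in parallel, the states of $N$ are the pairs with equal tension. By (L1),
$$I_N(\mu)=I_{N_1}(\mu)\cap I_{N_2}(\mu)$$
as long as this intersection is non-empty, which it is for $\mu=0$. If it ever becomes empty, then by continuity there is a last value $\mu_N$ at which it is non-empty, and there it is a single point. For $\mu\ge\mu_N$ the set $I_N(\mu)$ equals this point, because it is non-empty and cannot grow. These formulas give all the assertions except the number of pieces.

The finite values $\kappa_a$ and $\mu_N$, over the whole tree, cut $[0,\infty)$ into $O(m)$ intervals. On each one the finite ends at the leaves are affine, and every other finite $\mathrm{lo}_N$ is a constant, or the sum or the maximum of the lower ends of its children. By induction it is convex there, with at most as many pieces as $N$ has leaves. The same argument, with minima and concavity, applies to $\mathrm{hi}_N$. □

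**Lemma 9** *On $R_k$ all payoffs are non-decreasing, and $\nu$ has $O(m^3)$ linear pieces.*

*Proof* Let $p$ be the balanced potential for $r$, and $T_N$ its tension on a used part $N$. By Lemma 2(a) and (L1), the restriction of $p$ to $N$ is best among the states with tension $T_N$. By (L2) it is therefore $\mu$-optimal whenever $T_N\in I_N(\mu)$. We have $T_N\in I_N(0)$, so by Lemma 8 we can choose $\mu$ such that $T_N$ is an end of $I_N(\mu)$. There are three cases.

- If $N$ is a parallel part, both children have tension $T_N$.
- If $N$ is a series part, both children are in $\mu$-optimal states. So their pair of tensions is $(\mathrm{lo}_{N_1}(\mu),\mathrm{lo}_{N_2}(\mu))$ or $(\mathrm{hi}_{N_1}(\mu),\mathrm{hi}_{N_2}(\mu))$. Since the intervals are nested, any two pairs of these forms, for any values of $\mu$, are comparable coordinatewise. Hence the pair is determined by its sum $T_N$, and it is a non-decreasing function of $T_N$ with $O(m^2)$ linear pieces.
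- If $N$ is a leaf, the payoffs on its path $Q$ are $x^\mu$, where $c(Q)+x^\mu(Q)=T_N$. This is a non-decreasing function of $T_N$ with $O(m)$ linear pieces.

At the root the tension is $L(r)$, which is affine and increasing on $R_k$. Going down the tree, all tensions and all payoffs are non-decreasing in $r$. The functions above have $O(m^3)$ breakpoints in total. A monotone tension takes a given value on an interval of rewards, so each of them causes at most two breakpoints of $\nu$. □

There are at most $m$ intervals $R_k$, and $\nu$ is continuous. Lemmas 5, 6 and 9 together give the characterization.

**Theorem 10** *For a network $G$ the following are equivalent.*

1. *For all costs $c\geq0$, the payoff of every arc is non-decreasing in the reward.*
2. *$G$ has no obstruction.*
3. *$G$ is bridge-decomposable.*

*These conditions can be tested in polynomial time. When they hold, $r\mapsto\nu(r)$ has $O(m^4)$ linear pieces for all costs $c\geq 0$.*

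## 5 Payoff curves in general networks

We now make the nucleolus compute minima, maxima and averages. Each step of the computation gets larger slacks than the preceding steps, so that it can use their results without changing them.

### 5.1 Ears

A *scheme* is an acyclic directed graph built from two nodes $s,t$ by adding ears one at a time. An *ear* of length $\ell\ge2$ consists of:

- a directed path on new nodes $z_1,\dots,z_{\ell-1}$;
- arcs $(u,z_1)$ from one or more old nodes $u$, the *tails*, each with an offset $\alpha(u)\in\mathbb R$;
- arcs $(z_{\ell-1},w)$ to one or more old nodes $w$, the *heads*, each with an offset $\beta(w)\in\mathbb R$.

Offsets are zero unless we say otherwise. Given an input $\rho$, set $\varphi(s)=0$ and $\varphi(t)=\rho$. For each ear in turn, define
$$\Phi_0=\min_u\{\varphi(u)+\alpha(u)\},\quad \Phi_1=\max_w\{\varphi(w)+\beta(w)\},\quad \varphi(z_h)=\Big(1-\frac h\ell\Big)\Phi_0+\frac h\ell\,\Phi_1 .\tag{6}$$

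Consider a scheme with $b$ ears, a topological order $s=v_0,v_1,\dots,v_q=t$, and a bounded interval $D$ of inputs. Let $K\ge1$ be an integer that bounds the absolute values of all offsets, and of all $\varphi(v_i)$ for $\rho\in D$. Put $M=7K(b+1)$.

The *network of the scheme* has a *spine* of additional arcs $a_i=(v_{i-1},v_i)$, $1\le i\le q$, each of cost one. It also has the arcs of the scheme, which we call *chords*. A chord $(v_i,v_{i'})$ of the $j$-th ear has cost
$$(i'-i)M+7Kj+\omega .$$
Here $\omega=\alpha(u)$ if the chord leaves a tail $u$, $\omega=-\beta(w)$ if it enters a head $w$, and $\omega=0$ otherwise.

**Lemma 11** *For every $\rho\in D$, the game on this network with reward $qM+\rho$ has a non-empty core, and*
$$\nu_{a_i}(qM+\rho)=M-1+\varphi(v_i)-\varphi(v_{i-1}),\qquad 1\le i\le q .$$
*If the offsets are integers, this remains true when each chord is replaced by a path of unit-cost arcs with the same total cost.*

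*Proof* The spine is the unique shortest $st$-path. Take it as $F$, so that the jumps are the chords, and let $p(v_i)=iM+\varphi(v_i)$. A chord $(v_i,v_{i'})$ of the $j$-th ear has slack
$$7Kj+\omega+\varphi(v_i)-\varphi(v_{i'})\in[\,7Kj-3K,\ 7Kj+3K\,].$$
An arc of the spine has slack at least $M-3K$. Thus all slacks are positive, they increase from each ear to the next, and they are largest on the spine. By the computation in (3), $x_p$ is in the core for $r=qM+\rho$. Hence $g(r)=r-\lambda$, so $r\in R_1$ and $p$ is feasible.

By (6), the smallest slack in the $j$-th ear is $7Kj-(\Phi_1-\Phi_0)/\ell$. It is attained by all chords of a path that starts at a tail, passes through $z_1,\dots,z_{\ell-1}$, and ends at a head.

Let $U$ be a non-empty set of inner nodes of the spine, and consider the first ear with a new node in $U$. Its tails and heads are outside $U$, and no chord of an earlier ear has an end in $U$. The path just described enters and leaves $U$, so it has a chord in $\mathrm{Down}(U)$ and a chord in $\mathrm{Up}(U)$. These attain both minima in (4). Hence $p$ is balanced, and Lemma 2 applies. Subdividing the chords changes neither the ends nor the costs of the jumps. □

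### 5.2 Prescribed curves

Let $\chi$ be piecewise linear on $[0,1]$, with rational slopes in $(0,1)$. We build a scheme with an *output* node at which $\varphi=\chi(\rho)$.

For $\theta=1-1/\ell$, define $\tilde\chi$ by
$$\chi(\rho)=\theta\big(\theta\tilde\chi(\rho)+(1-\theta)\rho\big).$$
For a large enough integer $\ell$, the slopes of $\tilde\chi$ lie in $[\eta,1-\eta]$ for some rational $\eta>0$.

For the $i$-th piece of $\tilde\chi$, let $\chi_i$ be the minimum of three affine functions: the one that extends the piece, the one of slope $1-\eta$ through its left end, and the one of slope $\eta$ through its right end. Then $\chi_i\le\tilde\chi$ on $[0,1]$, with equality on that piece. Thus $\tilde\chi=\max_i\chi_i$. We add ears in three steps.

1. For each of these affine functions, write its slope as $h/\ell'$, and add an ear of length $\ell'$ from $s$ to $t$. Its $h$-th new node has value $(h/\ell')\rho$.
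2. For each $i$, add an ear of length $\ell$ with head $t$. Its tails are the three nodes that correspond to $\chi_i$, with the constant terms as offsets. Its first new node $y_i$ has value $\theta\chi_i(\rho)+(1-\theta)\rho$.
3. Add an ear of length $\ell$ with tail $s$, whose heads are the nodes $y_i$. Its last new node has value $\theta\max_i\varphi(y_i)=\chi(\rho)$.

The resulting graph is acyclic.

Now let $\gamma$ have rational slopes in $(-1,1)$. Apply the construction to $\chi^-=(\rho-\gamma)/2$ and to $\chi^+=(\rho+\gamma)/2$, with the two schemes sharing only $s$ and $t$. Their topological orders can be merged so that the output for $\chi^-$ comes immediately before the output for $\chi^+$. By Lemma 11, the spine arc between them receives $M-1+\gamma(\rho)$. Several functions can be treated at once in the same way. This proves the following.

**Theorem 12** *Let $\gamma_1,\dots,\gamma_d$ be piecewise linear functions on $[0,1]$ with rational slopes in $(-1,1)$. There are an acyclic network with positive costs, arcs $e_1,\dots,e_d$, and integers $R,C$, such that for all $\rho\in[0,1]$ the core at reward $R+\rho$ is non-empty, and*
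$$\nu_{e_i}(R+\rho)=C+\gamma_i(\rho),\qquad 1\le i\le d .$$

Together with Lemma 4, this shows that the uniform limits on $[0,1]$ of translated payoff curves are exactly the $1$-Lipschitz functions.

### 5.3 A planar network with exponentially many oscillations

Let $D=[-1,1]$, $u_0=s$ and $w_0=t$. For $i=0,\dots,d-1$ we add two ears.

- The first has length three, tail $u_i$, head $w_i$, and new nodes $w_{i+1},y_{i+1}$, in this order.
- The second has length two, tail $u_i$ with offset $-12^{-i}/6$, heads $w_{i+1}$ and $w_i$, and new node $u_{i+1}$.

Put $T_i=\varphi(w_i)-\varphi(u_i)$. By (6),
$$\varphi(w_{i+1})=\varphi(u_i)+\frac{T_i}3,\qquad \varphi(u_{i+1})=\varphi(u_i)-12^{-i-1}+\frac12\max\Big\{\frac{T_i}3,\,T_i\Big\}.$$
Hence $T_{i+1}=12^{-i-1}-|T_i|/6$. The numbers $\tau_i=12^iT_i$ satisfy $\tau_0=\rho$ and
$$\tau_{i+1}=1-2|\tau_i| .\tag{7}$$
This tent map sends each half of $[-1,1]$ onto the whole interval. So $\tau_d$, as a function of $\rho$, has $2^d$ pieces that alternately increase and decrease. We can take $K=2$.

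Use the topological order
$$u_0,u_1,\dots,u_d,\ w_d,y_d,w_{d-1},\dots,w_1,y_1,w_0 .$$
The network has $3d+1$ spine arcs and $6d$ chords. By Lemma 11, the spine arc $(u_d,w_d)$ receives $M-1+12^{-d}\tau_d$.

Draw the spine on a line. The chords $(u_i,w_{i+1})$ are nested, and we draw them below it. The chords $(u_{i+1},w_i)$ and $(u_{i+1},w_{i+1})$ are also nested, and we draw them above it. Every other chord joins two consecutive nodes. Thus the network is planar.

**Theorem 13** *For every $d\geq1$ there is a planar acyclic network with $9d+1$ arcs, and rational costs of $O(d)$ bits each, in which a payoff curve has $2^d$ consecutive pieces that alternately increase and decrease. The core is non-empty on this range of rewards.*

## 6 Complexity

Since payoff curves are $1$-Lipschitz, the largest payoff of an arc over $[r_1,r_2]$ can be approximated within $\epsilon(r_2-r_1)$ using $O(1/\epsilon)$ evaluations. We show that the exact problem is hard.

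A *program* is a sequence of functions $\gamma_1,\dots,\gamma_d$ of $\rho\in[0,1]$, where $\gamma_1=1$, $\gamma_2=\rho$, and each later $\gamma_i$ is specified as one of
$$-\gamma_j,\qquad \gamma_j+\gamma_l,\qquad \min\{\gamma_j,\gamma_l\},\qquad \max\{\gamma_j,\gamma_l\},\qquad\text{with } j,l<i .$$

**Lemma 14** *From a program one can construct in polynomial time an acyclic network with unit costs, an arc $a$, and integers $R,C$, such that for all $\rho\in[0,1]$ the core at reward $R+\rho$ is non-empty, and*
$$\nu_a(R+\rho)=C+2^{-d-1}\gamma_d(\rho).$$
*If the program has no sums, the construction needs only logarithmic space.*

*Proof* Define the *signal* of a node $v$ as $\psi(v)=\varphi(v)-\rho/2$. An ear of length two from $s$ to $t$ creates a node $o$ with signal zero. Given inner nodes $u,u'$, possibly equal, we use three gadgets.

- *Minimum.* Create a new node $o$ as above. Add an ear of length two with tails $u,u'$ and head $o$. Its new node $z$ has signal $\frac12\min\{\psi(u),\psi(u')\}$. Place $z,o$ just before $t$ in the order.
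- *Maximum.* Create a new node $o$. Add an ear of length two with tail $o$ and heads $u,u'$. Its new node $z$ has signal $\frac12\max\{\psi(u),\psi(u')\}$. Place $o,z$ just after $s$. With $u=u'$, this halves a signal.
- *Average.* Add an ear of length two from the earlier of $u,u'$ to the later one, and place its new node between them. It has signal $\frac12(\psi(u)+\psi(u'))$. If $u=u'$, use $u$ itself.

As in the usual simulation of circuits by monotone circuits [11], we carry each function together with its negative. At stage $i$ we have nodes with signals $\pm2^{-i}\gamma_j$ for all $j\le i$.

For stage $2$, an ear of length four from $s$ to $t$ gives $\pm\rho/4$. Two ears of length two from $s$ to $t$, with tail offsets $\pm1$, give $\pm1/2$, and we halve these. To pass to stage $i$, we halve all signals of stage $i-1$. We also apply the appropriate gadgets to nodes of stage $i-1$ to obtain $\pm2^{-i}\gamma_i$. Here negation exchanges the two nodes of a pair, and $-\max\{\gamma_j,\gamma_l\}=\min\{-\gamma_j,-\gamma_l\}$.

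Finally we halve the signal $2^{-d}\gamma_d$ once more. Let $a$ be the spine arc $(o,z)$ of this last gadget.

There are $O(d^2)$ ears and nodes, all offsets are in $\{-1,0,1\}$, and we can take $K=1$. So the chords have integer costs of order $d^4$. Lemma 11, with the chords subdivided, gives the result. Without sums, every gadget is placed at one end of the order. All positions and costs can then be computed with a constant number of counters. □

We consider three problems. In each one we are given a network with rational costs and an arc $a$, and all given numbers are rational.

- **(A)** Given $r_1\le r_2$ and $\theta$, is there an $r\in[r_1,r_2]$ with $\nu_a(r)>\theta$?
- **(B)** Given $r_1\le r_2$, is $\nu_a$ non-decreasing on $[r_1,r_2]$?
- **(C)** Given $r$ and $\theta$, is $\nu_a(r)>\theta$?

By Lemma 4, (C) is in P. A positive answer to (A) is certified by one reward, and a negative answer to (B) by two. These can be chosen among $r_1$, $r_2$ and the breakpoints, so (A) is in NP and (B) is in coNP.

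For hardness, take a formula in conjunctive normal form with variables $\xi_1,\dots,\xi_n$. Let $\tau_1=2\rho-1$, and define $\tau_2,\dots,\tau_n$ by (7). Every pattern of non-zero signs of $\tau_1,\dots,\tau_n$ occurs for some $\rho\in(0,1)$. To see this, choose $\tau_n=\pm1/2$ and go backwards with $\tau_i=\pm(1-\tau_{i+1})/2$.

Represent the literal $\xi_i$ by $\tau_i$, and its negation by $-\tau_i$. Let $\Gamma(\rho)$ be the minimum, over the clauses, of the maximum of their literals. The function
$$\gamma(\rho)=\max\big\{0,\ \min\{\rho,\ 1-\rho,\ \Gamma(\rho)\}\big\}$$
has a program of polynomial length. It vanishes at $0$ and at $1$, and it is positive somewhere if and only if the formula is satisfiable. Apply Lemma 14, and take $[r_1,r_2]=[R,R+1]$ and $\theta=C$. Then the formula is satisfiable exactly when the answer to (A) is yes, and exactly when the answer to (B) is no.

For (C) we use the evaluation of monotone Boolean circuits, which is P-complete under logarithmic space reductions [11]. Represent true and false by $1$ and $-1$, and the gates by minima and maxima. This gives a program without sums, and the circuit evaluates to true exactly when $\nu_a(R)>C$. We have proved the following.

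**Theorem 15** *Problem (A) is NP-complete, Problem (B) is coNP-complete, and Problem (C) is P-complete. This holds even for acyclic networks in which every arc has cost one and the core is non-empty for all the rewards considered.*

## References

1. Arin, J., Feltkamp, V.: The nucleolus and kernel of veto-rich transferable utility games. International Journal of Game Theory **26**, 61–73 (1997)
2. Aziz, H., Sørensen, T.B.: Path coalitional games. arXiv:1103.3310 (2011)
3. Azar, Y., Devanur, N.R., Jain, K., Rabani, Y.: Monotonicity in bargaining networks. In: Proceedings of the ACM-SIAM Symposium on Discrete Algorithms (2010)
4. Baïou, M., Barahona, F.: An algorithm to compute the nucleolus of shortest path games. Algorithmica **81** (2019). Also hal-02348972
5. Chen, X., Diao, Z., Hu, X.: Network characterizations for excluding Braess's paradox. Theory of Computing Systems **59**, 747–780 (2016)
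6. Cominetti, R., Dose, V., Scarsini, M.: Monotonicity of equilibria in nonatomic congestion games. arXiv:2308.00434 (2023)
7. Disser, Y., Skutella, M.: The simplex algorithm is NP-mighty. In: Proceedings of the ACM-SIAM Symposium on Discrete Algorithms (2015)
8. Duffin, R.J.: Topology of series-parallel networks. Journal of Mathematical Analysis and Applications **10**, 303–318 (1965)
9. Fang, Q., Li, B., Shan, X., Sun, X.: The least-core and nucleolus of path cooperative games. In: International Computing and Combinatorics Conference, pp. 70–82. Springer (2015)
10. Fragnelli, V., García-Jurado, I., Méndez-Naya, L.: On shortest path games. Mathematical Methods of Operations Research **52**, 251–264 (2000)
11. Goldschlager, L.M.: The monotone and planar circuit value problems are log space complete for P. SIGACT News **9**(2), 25–29 (1977)
12. Hokari, T.: The nucleolus is not aggregate-monotonic on the domain of convex games. International Journal of Game Theory **29**, 133–137 (2000)
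13. Klimm, M., Warode, P.: Parametric computation of minimum-cost flows with piecewise quadratic costs. Mathematics of Operations Research **47**, 812–846 (2022)
14. Kohlberg, E.: On the nucleolus of a characteristic function game. SIAM Journal on Applied Mathematics **20**, 62–66 (1971)
15. Lu, T., Xiao, H., Fang, Q.: Flow games with public arcs: the least core and the nucleolus. arXiv:2606.23288 (2026)
16. Megiddo, N.: On the nonmonotonicity of the bargaining set, the kernel and the nucleolus of a game. SIAM Journal on Applied Mathematics **27**, 355–358 (1974)
17. Milchtaich, I.: Network topology and the efficiency of equilibrium. Games and Economic Behavior **57**, 321–346 (2006)
18. Potters, J., Reijnierse, H., Biswas, A.: The nucleolus of balanced simple flow networks. Games and Economic Behavior **54**, 205–225 (2006)
19. Schneider, H., Schneider, M.H.: Max-balancing weighted directed graphs and matrix scaling. Mathematics of Operations Research **16**, 208–222 (1991)
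20. Schmeidler, D.: The nucleolus of a characteristic function game. SIAM Journal on Applied Mathematics **17**, 1163–1170 (1969)
21. Telgarsky, M.: Benefits of depth in neural networks. In: Proceedings of the Conference on Learning Theory (2016)
22. Zadeh, N.: A bad network problem for the simplex method and other minimum cost flow algorithms. Mathematical Programming **5**, 255–266 (1973)
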